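# The Capacity of Time-Varying LoRA: Sharp Rank Bounds for Exponential and Cosine-Sine Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying low-rank adapter Terra stores several domains in one update $U\mathcal K(t)V$. Its original analysis covers two domains and a linear core, although nonlinear cores and vector-valued time are what it recommends for many domains. In this paper, we determine the worst-case capacity of these designs. Take one weight matrix, $d$ time variables with freely chosen values, and an integer $q\ge2$. The number of arbitrary updates of joint rank $R$ that fit exactly at rank $qR$, for every $R$, is $(d-1)q^2+2q$ for the matrix exponential core, to within $d+1$. For the Cosine-Sine core it is $dq^2+2q$, to within $2$. For large $R$, a second time variable therefore lowers the rank that the exponential core needs for $T$ domains from about $RT/2$ to about $R\sqrt T$. In sufficiently wide linear networks, a second layer has the same effect, and we find the sharp constant at every depth. The lower bound for the exponential extends to all matrix-function cores. For large $R$, it forces a relative error independent of $R$ on random targets, even with learned times and unbounded weights.

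## 1 Introduction

Low-rank adaptation (LoRA) [5] usually assigns one adapter to each domain. Zhuang et al. [14] instead share the projections $U,V$ and select a domain through a square core $\mathcal K(t)$. Their Theorem 1 shows that this adapter, Terra, represents two updates at their *joint rank*. This is the larger of the dimensions spanned by their columns and by their rows. Their Theorem 2 treats two domains in a deep linear network.

For more domains, they propose a matrix exponential core and an entrywise Cosine-Sine core, and they let $t$ be a learned vector. Neither theorem covers these choices. We ask how far the theorems extend: **how much rank is needed for $T$ arbitrary updates of joint rank $R$?**

A parameter count only suggests an answer. Some parameters are redundant, and a real nonlinear map can have a surjective differential while missing many targets. We identify the redundancy and show that almost all of the remaining count is attained, for every real target. Our contributions are three-fold:

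- For one weight matrix, we determine the capacity of the three cores up to an additive term independent of $q$. At equal rank $qR$, $q\ge2$, the exponential holds strictly fewer domains than Cosine-Sine. The loss amounts to one time variable.
- For sufficiently wide linear networks and large $R$, we find the optimal rank to within $O(R)$. Each pair of layers contributes as much as one extra time variable in one layer.
- For large $R$, we prove that no matrix function improves on the exponential's parameter threshold, even if a small constant relative error is allowed.

## 2 Related Work

**Expressive Power of Adapters.** Zeng and Lee [12] determine the LoRA rank needed for one target in a deep linear network, under a non-singularity assumption. The closest work to ours, [14], extends their construction to two targets. Brüel-Gabrielsson et al. [1] show that the joint rank suffices if every task stores its own unrestricted core. Cai et al. [2] evolve a shared core with a learned generator for temporal domain generalization. Fischbacher et al. [4] prove universality of a layer that exponentiates an affine function of its input. We seek the optimal size of such a core.

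**Memorization and Realization.** Madden and Thrampoulidis [6] pass from a full-rank Jacobian to exact interpolation by doubling the network, which loses a factor of two. We follow the Jacobian approach and avoid this loss. Square-root savings are familiar from polynomial evaluation [8] and ReLU memorization [11]. Our Lemma 2 is related to the classical existence of minimal determinantal representations of plane curves [3, 9], and we prove it directly. The use of Kronecker's theorem to fit data with one frequency is also classical. Our robust lower bound adapts the slicing method for covering semialgebraic sets [10, 13].

## 3 Methodology

### 3.1 Preliminary

All matrices are real. For $t\in\mathbb R^d$, put $W(t)=\sum_{i=1}^d t^{(i)}W_i$ with $W_i\in\mathbb R^{k\times k}$. This is our reading of the expression $tW$ in [14] when $t$ is a vector. A rank-$k$ Terra is $U\mathcal K(t)V$ with one of the following cores:

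- **Linear:** $\mathcal K(t)=I_r+W(t)$, where $I_r$ is diagonal with $r\le k$ ones and otherwise zeros.
- **Exponential:** $\mathcal K(t)=e^{W(t)}$, the matrix exponential.
- **Cosine-Sine:** $\mathcal K(t)=\sigma(W(t))$, where $\sigma$ applies cosine to diagonal entries and sine to the others.

Updates of joint rank at most $R$ can be written as $PE_jQ$ with common $P,Q$ and $E_j\in\mathbb R^{R\times R}$. We therefore work with $R\times R$ targets. A Terra *realizes* $(E_1,\dots,E_T)$ if $U\mathcal K(t_j)V=E_j$ for some times $t_1,\dots,t_T$.

The *capacity* $C(q)$ is the largest $T$ such that, for every $R$, every $T$-tuple is realized at rank $qR$. The times may depend on the targets.

### 3.2 Capacity of a Single Adapter

**Theorem 1. (The Capacity of the Three Cores)** *For integers $d\ge1$ and $q\ge2$,*

$$
\begin{gathered}
C_{\rm lin}(q)=d+1,\\
(d-1)q^2+2q-(d+1)\ \le\ C_{\exp}(q)\ \le\ (d-1)q^2+2q,\\
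dq^2+2q-2\ \le\ C_{\rm cs}(q)\ \le\ dq^2+2q .
\end{gathered}
$$

*The lower bounds are attained at times that depend on neither $R$ nor the targets.*

The gap between the nonlinear cores comes from a symmetry. The exponential commutes with changes of basis, so $k^2$ of its parameters have no effect. With scalar time, this removes the entire quadratic term.

### 3.3 Capacity in Deep Linear Networks

Consider a frozen model $B_{\rm out}M_L\cdots M_1B_{\rm in}$. The $M_l\in\mathbb R^{D\times D}$ are invertible, and $B_{\rm in}\in\mathbb R^{D\times R}$ and $B_{\rm out}\in\mathbb R^{R\times D}$ have rank $R$. The architecture in [14, Theorem 2] is the case $D=R$ and $B_{\rm in}=B_{\rm out}=I$.

Add a rank-$k$ Terra to each $M_l$, all driven by the same $t$. Let $F(t)$ be the resulting change in the end-to-end matrix. Realization now means $F(t_j)=E_j$. We call the network *wide* if $D\ge2R+kL$. Define

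$$
\Gamma_{\exp}(x)=\Big(L(d-1)+\tbinom L2\Big)x^2+2Lx,
\qquad
\Gamma_{\rm cs}(x)=\Big(Ld+\tbinom L2\Big)x^2+2Lx .
$$

**Theorem 2. (The Expressive Power of Deep Terra)** *Let the network be wide, and let $q,n\ge1$ be integers. For almost every choice of times $t_1,\dots,t_T$, every $T$-tuple of targets is realized at those times in each of the following cases:*

*(a) The cores are exponential, $k=(q+2)R$, and $T\le\Gamma_{\exp}(q)$.*

*(b) The cores are Cosine-Sine, $k=qR$, and $T\le\Gamma_{\rm cs}(q)-2L$.*

*(c) The cores are exponential, $d=1$, $k$ is an even divisor of $R$, $kL\ge(n+2)R$, and $T\le n(n+1)/2$.*

Part (c) allows ranks as small as two. A total rank $kL$ of about $R\sqrt{2T}$ then suffices with a single scalar time.

### 3.4 Matching Lower Bounds

Call the cores *spectral* if each $\mathcal K_l(t_j)$ is a real polynomial in $W_l(t_j)$. The polynomial may depend on the layer, the domain and the targets. This class includes the exponential, the matrix cosine, the resolvent, and every other real primary matrix function.

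**Theorem 3. (The Limits of Terra)** *The following hold at any width, with all weights and times freely chosen.*

*(a) If $TR^2>\Gamma_{\rm cs}(k/R)R^2+dT$, the tuples realized by Cosine-Sine cores have measure zero.*

*(b) If $TR^2>\Gamma_{\exp}(k/R)R^2+(T+1)kL+dT$, the closure of the set of tuples realized by spectral cores has measure zero.*

*(c) Fix $T,d,L$ and $x>0$ with $\Gamma_{\exp}(x)<T$. There are $\varepsilon>0$ and $R_0$ with the following property. Let $R\ge R_0$, and let the entries of $E_1,\dots,E_T$ be independent and uniform on $[-1,1]$. With probability at least $1-e^{-R^2}$, every spectral Terra of rank $k\le xR$ satisfies*

$$
\sum_j\|F(t_j)-E_j\|_F^2\ \ge\ \varepsilon^2\sum_j\|E_j\|_F^2 .
$$

**Corollary 1. (The Optimal Rank)** *For either nonlinear core, let $\gamma$ be the coefficient of $x^2$ in its polynomial $\Gamma$. Let $k^*$ be the least rank that realizes all $T$-tuples, for one matrix ($L=1$) or in a sufficiently wide network. For $R\ge R_0(T,d,L)$,*

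$$
\frac{k^*}{R}=
\begin{cases}
T/2+O(1),&\text{for the exponential core with }d=L=1,\\
\sqrt{T/\gamma}+O(1),&\text{in all other cases,}
\end{cases}
$$

*with absolute implied constants.*

Theorem 2(c) is sharp as well. For $d=1$ and $y=kL/R$, we have $\Gamma_{\exp}(k/R)\le y^2/2+2y$. Theorem 3(b) therefore requires $kL\ge(\sqrt{2T}-2)R$ for large $R$.

## 4 Examples

**One Hundred Domains.** Table 1 evaluates Theorems 1 and 3 for a single matrix. The linear core fails at every rank unless $d\ge99$.

Table 1: Rank divided by $R$ for $T=100$, shown as necessary (for large $R$) / sufficient (for every $R$).

| Core | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Exponential | 49.99 / 51 | 9.04 / 10 | 6.58 / 7 |
| Cosine-Sine | 9.04 / 10 | 6.58 / 7 | 5.44 / 6 |

**The Choice of Times.** Take $d=L=1$ and the equally spaced times $t_j=j-1$. Let $E_1=\dots=E_{T-1}=0$ and $E_T=I$. For an exponential Terra realizing these targets, the block Hankel matrix $(Ue^{(a+b)W}V)_{0\le a,b<T}$ has rank at most $k$. It is also anti-triangular with identity blocks on the anti-diagonal, so $k\ge TR$. This standard argument from realization theory shows that equal spacing costs about twice the rank of Theorem 1.

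## 5 Conclusion and Future Works

We have determined how the worst-case rank of Terra grows with the number of domains when the joint rank is large. A single exponential core with scalar time needs linear growth. A second time variable, a second wide layer, or the Cosine-Sine core reduces this to square-root growth, with explicit optimal constants. It remains to close the additive gaps in Theorem 1 and to treat narrow or nonlinear networks.

## References

[1] R. Brüel-Gabrielsson et al. Compress then serve: Serving thousands of LoRA adapters with little overhead. In *ICML*, 2025.

[2] Z. Cai et al. Parameter-efficient temporal domain generalization. arXiv:2602.11965, 2026.

[3] A. C. Dixon. Note on the reduction of a ternary quantic to a symmetrical determinant. *Proc. Cambridge Philos. Soc.*, 1902.

[4] T. Fischbacher et al. Intelligent matrix exponentiation. arXiv:2008.03936, 2020.

[5] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

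[6] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[7] J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15:275–280, 1964.

[8] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2:60–66, 1973.

[9] B. Plestenjak. Minimal determinantal representations of bivariate polynomials. arXiv:1607.03969, 2016.

[10] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[11] C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In *NeurIPS*, 2019.

[12] Y. Zeng and K. Lee. The expressive power of low-rank adaptation. In *ICLR*, 2024.

[13] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.

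[14] Z. Zhuang, Y. Zhang, X. Wang, J. Lu, Y. Wei, and Y. Zhang. Time-varying LoRA: Towards effective cross-domain fine-tuning of diffusion models. In *NeurIPS*, 2024.

## A Proofs

### A.1 Tools and Lemmas

We use three classical results.

- **Implicit function theorem.** Let $\Psi(\theta,\phi)$ be $C^1$, with $\Psi(\theta_0,\phi_0)=0$ and $\partial_\theta\Psi(\theta_0,\phi_0)$ onto. Then $\Psi(\theta,\phi)=E$ has a solution $\theta$ for all $(\phi,E)$ near $(\phi_0,0)$.
- **Kronecker's theorem.** If $s_1,\dots,s_T$ are linearly independent over $\mathbb Q$, then $\{(ws_j)_j:w\in\mathbb R\}$ is dense modulo $2\pi$. For almost all times, this applies to $s_j=t_j^{(1)}$.
- **Milnor's bound [7].** The common real zeros of polynomials of degree at most $\Delta$ in $\mu$ variables have at most $\Delta(2\Delta-1)^{\mu-1}$ connected components.

**Lemma 1.** *Every adapted network satisfies*

$$
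F(t)=\sum_{s\ge1}\ \sum_{l_1<\dots<l_s}
U_{l_s}\mathcal K_{l_s}(t)N_{l_sl_{s-1}}\cdots N_{l_2l_1}\mathcal K_{l_1}(t)V_{l_1}
\tag{1}
$$

*for some $U_l\in\mathbb R^{R\times k}$, $V_l\in\mathbb R^{k\times R}$ and $N_{ml}\in\mathbb R^{k\times k}$, $m>l$. In a wide network, every choice of these matrices occurs.*

*Proof.* Changing bases in the hidden layers, we may assume $M_l=I$. Write the adapters as $\hat U_l\mathcal K_l\hat V_l$. Expanding the product gives (1) with $U_l=B_{\rm out}\hat U_l$, $V_l=\hat V_lB_{\rm in}$ and $N_{ml}=\hat V_m\hat U_l$.

Conversely, collect the prescribed blocks into $\mathbf U\in\mathbb R^{R\times kL}$, $\mathbf V\in\mathbb R^{kL\times R}$ and $\mathbf N\in\mathbb R^{kL\times kL}$, filling unspecified blocks with zeros. Since $D\ge2R+kL$, there is an injective $Z\in\mathbb R^{D\times kL}$ with range in $\ker B_{\rm out}\cap(\operatorname{im}B_{\rm in})^\perp$.

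Set $\hat{\mathbf U}=B_{\rm out}^+\mathbf U+Z$, where $^+$ denotes the pseudo-inverse. Then $B_{\rm out}\hat{\mathbf U}=\mathbf U$. The range of $Z$ is orthogonal to those of $B_{\rm in}$ and $B_{\rm out}^+$, so $[B_{\rm in}\ \hat{\mathbf U}]$ is injective. Hence $\hat{\mathbf V}[B_{\rm in}\ \hat{\mathbf U}]=[\mathbf V\ \mathbf N]$ has a solution. □

From now on we work with (1), which for $L=1$ is the single adapter. Two observations will be used repeatedly.

**Scaling.** Formula (1) is linear in $(U_1,\dots,U_L)$. To realize all targets at given times, it suffices to realize a neighborhood of zero.

**Lifting.** Take exponential cores with $R=1$, $k=q$ and scalar output $f$. Tensoring every parameter with $I_R$ gives rank $qR$ and output $fI_R$. By the power series of the exponential, the derivative in direction $\delta\theta\otimes X$ is $(\delta f)X$. Thus, if $\delta\theta\mapsto(\delta f(t_j))_j$ is onto $\mathbb R^T$, the lifted differential is onto $(\mathbb R^{R\times R})^T$.

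For $\theta=(u,A_1,\dots,A_d,v)$ with $u,v\in\mathbb R^q$ and $A_i\in\mathbb R^{q\times q}$, write

$$
f_\theta(t)=u^\top e^{A(t)}v,\qquad A(t)=\sum_it^{(i)}A_i .
$$

Let $\mathcal T_\theta$ be the space of functions obtained as directional derivatives of $f_\theta$ in $\theta$. Put $\nu=(d-1)q^2+2q$.

**Lemma 2.** *For $\theta$ in a dense open set, $\dim\mathcal T_\theta\ge\nu$.*

*Proof.* The Taylor coefficients of $f_\theta$ are polynomials in $\theta$, so it suffices to find one such $\theta$. For $d=1$, take $A_1$ diagonal with distinct entries $\lambda_i$ and $u=v=\mathbf 1$. Then $\mathcal T_\theta$ contains the $2q$ independent functions $e^{\lambda_it}$ and $te^{\lambda_it}$.

For $d\ge2$, replace $f_\theta$ by

$$
r_\theta=u^\top(I-A(t))^{-1}v=P/Q,\qquad
P=u^\top\operatorname{adj}(I-A(t))v,\quad Q=\det(I-A(t)).
$$

This multiplies the Taylor terms of degree $e$ by $e!$ and preserves the rank of the differential.

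*The case $d=2$.* Let $u=e_1$ and $v=e_q$. Take $I-A(t)$ upper bidiagonal, with diagonal $\ell_1,\dots,\ell_q$ and superdiagonal $-m_1,\dots,-m_{q-1}$. Here the $\ell_i$ are nonconstant affine functions with $\ell_i(0)=1$, and the $m_i$ are linear forms. Choose the lines $\ell_i=0$ to meet pairwise, with no three concurrent. Choose the $m_i$ pairwise non-proportional and nonzero at these intersections. The entries of the adjugate with $i\le j$ are

$$
a_{ij}=\ell_1\cdots\ell_{i-1}\;m_i\cdots m_{j-1}\;\ell_{j+1}\cdots\ell_q .
$$

First, these entries are independent. At the point $\ell_i=\ell_j=0$ with $i<j$, the entry $a_{i'j'}$ is nonzero exactly when $[i,j]\subseteq[i',j']$. In a linear relation, evaluating at a maximal interval with nonzero coefficient shows that all off-diagonal coefficients vanish. Evaluating at a general point of each line removes the diagonal ones.

The $a_{ij}$ therefore form a basis of the polynomials of degree at most $q-1$. Since $\delta Q=-\sum_{i\le j}a_{ij}\,\delta A(t)_{ji}$, the variation $\delta Q$ can be any polynomial of degree at most $q$ that vanishes at $0$.

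Next, varying $u$ or a strictly upper entry leaves $Q$ fixed. The direction $\delta u=e_q$ gives $\delta P=a_{qq}$, which has constant term $1$. Varying entry $(i,j)$ of $A(t)$, $i<j$, by a linear form $h$ gives

$$
\delta P=\frac{h\,a_{1i}a_{jq}}{Q}=h\,b_{ij}\,\ell_{i+1}\cdots\ell_{j-1},
\qquad b_{ij}=m_1\cdots m_{i-1}\,m_j\cdots m_{q-1}.
$$

Its lowest homogeneous part is $hb_{ij}$. For $0\le e\le q-2$, exactly $e+1$ of the forms $b_{ij}$ have degree $e$. They are independent: in a relation, take the least $i$ that occurs, divide by $m_1\cdots m_{i-1}$, and restrict to $m_i=0$. They thus span the binary forms of degree $e$, and the $hb_{ij}$ span those of degree $e+1$. Eliminating terms in order of increasing degree, we obtain every $\delta P$ of degree at most $q-1$ with $\delta Q=0$.

Hence $(\delta P,\delta Q)$ ranges over a space of dimension

$$
\tbinom{q+1}2+\tbinom{q+2}2-1=q^2+2q .
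$$

At our point, $P=\prod m_i$ and $Q=\prod\ell_i$ are coprime, and $\deg Q=q$. If $\delta r=0$, then $Q\,\delta P=P\,\delta Q$, so $\delta Q$ is a constant multiple of $Q$. Evaluating at $0$ gives $\delta Q=0$, and then $\delta P=0$. The rank is therefore $q^2+2q$.

*The case $d\ge3$.* Choose a two-variable point of rank at least $q^2+2q$ at which $v$ is cyclic for $A_1$. Both conditions are generic. The kernel of its differential has dimension at most $q^2$ and contains the conjugation directions

$$
(\delta u,\delta A_1,\delta A_2,\delta v)=(-G^\top u,\,[G,A_1],\,[G,A_2],\,Gv).
$$

By cyclicity, $[G,A_1]=0$ and $Gv=0$ imply $G=0$. These directions thus fill the kernel, and no nonzero direction that varies only $A_2$ lies in it. Consequently

$$
X\mapsto u^\top(I-A(t))^{-1}X(I-A(t))^{-1}v
$$

is injective. Now set $A_3=\dots=A_d=0$. For $i\ge3$, the direction $\delta A_i=X$ gives $t^{(i)}$ times this function of $(t^{(1)},t^{(2)})$. Each such $i$ adds $q^2$ independent functions. □

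**Lemma 3.** *For $q\ge2$ and $T\le\nu-d-1$, there are $\theta$ and real zeros $t_1,\dots,t_T$ of $f_\theta$ such that evaluation at these points maps $\mathcal T_\theta$ onto $\mathbb R^T$.*

*Proof.* Consider the following conditions:

- $f_\theta(0)\ne0$;
- $A_1$ has simple spectrum, consisting of a nonreal pair $a\pm ib$ and $q-2$ real eigenvalues $\lambda_i<a$;
- the nonreal pair has a nonzero coefficient in $\rho\mapsto f_\theta(\rho e_1)$.

They define a nonempty open set. By Lemma 2, choose $\theta$ in it with $\dim\mathcal T_\theta\ge\nu$, and write $f=f_\theta$. The conditions persist for $A(\omega)$ with $\omega$ near $e_1$. On each such ray,

$$
f(\rho\omega)=ce^{a\rho}\cos(b\rho+\psi)+\sum_ic_ie^{\lambda_i\rho},\qquad c>0,
$$

with constants that depend on $\omega$ and are locally smooth in $\theta$. This function changes sign infinitely often. It has zeros $\rho_n\to\infty$, and $|\sin(b\rho_n+\psi)|\to1$.

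Suppose $g\in\mathcal T_\theta$ vanishes on all real zeros of $f$. Differentiating the last display in $\theta$ gives

$$
g(\rho\omega)=p(\rho)f(\rho\omega)+p_0(\rho)e^{a\rho}\sin(b\rho+\psi)+\sum_ip_i(\rho)e^{\lambda_i\rho},
$$

where $p,p_0,p_i$ are affine functions and the cosine term has been absorbed into $pf$. Evaluating at $\rho_n$ and dividing by $e^{a\rho_n}$ shows that $p_0(\rho_n)\to0$. Thus $p_0=0$. The last sum then has arbitrarily large zeros. Its exponents are real, so it vanishes identically.

Therefore $g(\rho\omega)=p(\rho)f(\rho\omega)$ with $p$ affine. Put $\alpha=(g/f)(0)$ and $\beta=\nabla(g/f)(0)$. Comparing values and derivatives at $\rho=0$ gives $p(\rho)=\alpha+\rho\langle\beta,\omega\rangle$. Hence $g=(\alpha+\langle\beta,t\rangle)f$ on an open cone, and everywhere by analyticity.

Such functions form a space of dimension at most $d+1$. The restriction of $\mathcal T_\theta$ to the zeros of $f$ thus has dimension at least $\nu-d-1$, and we can select $T$ independent evaluations. □

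### A.2 Proof of Theorem 2

**(a)** Start with $R=1$, $k=q$ and $N=0$. Choose parameters $\theta_l$ for each layer so that:

- every $A_{l,1}$ has real simple spectrum;
- the $Lq$ eigenvalues and their pairwise sums are all distinct;
- $u_l^\top$ and $v_l$ have nonzero coordinates in the eigenbasis of $A_{l,1}$.

These conditions define a nonempty open set, so Lemma 2 also lets us require $\dim\mathcal T_{\theta_l}\ge\nu$.

The output is $f=\sum_lf_{\theta_l}$. Derivatives in $\theta_l$ give $\mathcal T_{\theta_l}$, and derivatives in $N_{ml}$ give

$$
\{u_m^\top e^{A_m(t)}Xe^{A_l(t)}v_l:X\in\mathbb R^{q\times q}\}.
$$

Restriction to the ray through $e_1$ shows that this space has dimension $q^2$. On every nearby ray, all these spaces involve disjoint sets of exponents. By analyticity their sum is direct, and its dimension is at least $L\nu+\binom L2q^2=\Gamma_{\exp}(q)$.

For independent analytic functions $g_1,\dots,g_T$, the determinant $\det(g_i(t_j))$ is a nonzero analytic function of the times. So the differential at $t_1,\dots,t_T$ is onto for almost all times. Lift it to rank $qR$.

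It remains to cancel the offsets $f(t_j)I_R$. Append $R$ rotation blocks of size two to the first core, uncoupled from the other layers. They add $c\cos(wt^{(1)})I_R$ to $F$. Choose $c>\max_j|f(t_j)|$ and phases $\phi_j^0$ with $c\cos\phi_j^0=-f(t_j)$.

The implicit function theorem applies to $(F(t_j)+c\cos\phi_j\,I_R)_j$, so all small targets are attained whenever $\phi$ is near $\phi^0$. Kronecker's theorem supplies a frequency $w$ with such phases. Scaling gives all targets, and padding with unused coordinates makes every rank $(q+2)R$.

**(b)** By Fubini's theorem it suffices to treat the largest value

$$
T=Ldq^2+L(2q-2)+\tbinom L2q^2 .
$$

Partition all matrices into $R\times R$ blocks, indexed by $\alpha,\beta\le q$. We first regard the phases as free: in (1), replace $\mathcal K_l(t_j)$ by $\sigma(\phi_{jl}+Z_l(t_j))$, where $Z_l(t)$ is linear in $t$. Take the base point

$$
U_l=\mathbf 1^\top\otimes I_R,\qquad V_l=\mathbf 1\otimes I_R,\qquad N=0,\qquad Z=0 .
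$$

We choose phases with $\sigma(\phi^0_{jl})=\kappa_{jl}\otimes I_R$, where $\kappa_{jl}\in\mathbb R^{q\times q}$ is zero unless specified. There are three types of domains.

*Type I.* Form $Lq^2$ groups of $d$ domains. For almost all times, those of each group are a basis of $\mathbb R^d$. Let $H$ be an invertible $\pm1$ matrix of order $Lq^2$, such as the one with $+1$ exactly on and below the diagonal. Index its rows by the groups and its columns by the triples $(l,\alpha,\beta)$.

All cores vanish on these domains. Sine and cosine have zeros of both slopes. So for $j$ in group $\eta$, we can give every entry in block $(\alpha,\beta)$ of layer $l$ the slope $H_{\eta,(l,\alpha,\beta)}$. Then

$$
\delta F(t_j)=\sum_{l,\alpha,\beta}H_{\eta,(l,\alpha,\beta)}\,\delta Z_{l,\alpha\beta}(t_j).
$$

These variations depend only on $\delta Z$. Since $H$ is invertible and each group is a basis, they can be prescribed arbitrarily.

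*Type II.* For each $l$ and $\alpha<q$, take two domains, one with $\kappa_{jl}=(e_\alpha-e_q)e_q^\top$ and one with its transpose. Apart from terms in $\delta Z$, their variations are $\delta U_{l,\alpha}-\delta U_{l,q}$ and $\delta V_{l,\alpha}-\delta V_{l,q}$.

*Type III.* For each $l<m$ and each $\alpha,\beta$, take one domain with $\kappa_{jm}=e_\alpha e_\alpha^\top$ and $\kappa_{jl}=-e_\beta e_\beta^\top$. Apart from terms in $\delta Z,\delta U,\delta V$, its variation is $-\delta N_{ml,\alpha\beta}$.

In all three types, $F(t_j)=\sum_l(\mathbf 1^\top\kappa_{jl}\mathbf 1)I_R=0$. The differential is onto, by solving successively for $\delta Z$, $(\delta U,\delta V)$ and $\delta N$. Hence all small targets are attained for phases near $\phi^0$.

Kronecker's theorem, applied to each entry, gives matrices $\Omega_l$ with $t_j^{(1)}\Omega_l$ near $\phi^0_{jl}$ modulo $2\pi$ for all $j$. Use $W_l(t)=t^{(1)}\Omega_l+Z_l(t)$, and scale.

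**(c)** Form $n$ groups of $R/k$ consecutive layers. In group $a$, use the cores $e^{2^at}I_k$ and no internal couplings. The group then acts in (1) as one layer with core $e^{2^at}I_R$.

At $U_a=V_a=I_R$ and $N=0$, derivatives in $U_a$ and $N_{ba}$ give arbitrary matrix multiples of $e^{2^at}$ and $e^{(2^a+2^b)t}$, $a<b$. These $n(n+1)/2$ exponents are distinct, so the differential is onto for almost all times. Finish as in (a), placing $k/2$ rotation blocks in each of $2R/k$ further layers. □

### A.3 Proof of Theorem 3

Put $n=TR^2$.

**(a)** Including the times, (1) has $\Gamma_{\rm cs}(k/R)R^2+dT<n$ parameters. A smooth map from a space of lower dimension has a null image.

**(b)** Let $S\subseteq\mathbb R^n$ consist of the tuples realized with all $W_{l,1}$ and all $W_l(t_j)$ nonderogatory, that is, similar to companion matrices. Every spectrally realized tuple lies in $\overline S$. To see this, keep its polynomials fixed, perturb the times to be nonzero, and then perturb the $W_{l,i}$ generically.

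The substitution

$$
(U_l,\ V_l,\ W_{l,i},\ N_{ml})\mapsto(U_lG_l,\ G_l^{-1}V_l,\ G_l^{-1}W_{l,i}G_l,\ G_m^{-1}N_{ml}G_l)
$$

preserves (1). So we may take each $W_{l,1}$ in companion form, with $k$ parameters. By the Cayley–Hamilton theorem, each of the $TL$ polynomials needs only $k$ coefficients. Thus $S$ lies in the image of a polynomial map on $\mathbb R^p$, where

$$
p=\Gamma_{\exp}(k/R)R^2+(T+1)kL+dT. \tag{2}
$$

If $p<n$, this image lies in a proper algebraic set, which is closed and null.

**(c)** By padding, assume $k=\lfloor xR\rfloor$. Put $\delta=(T-\Gamma_{\exp}(x))/2$. For large $R$, (2) gives $n-p\ge\delta R^2$.

*Step 1: a description of bounded degree.* Treat the core values $K_{jl}$ as variables subject to $K_{jl}W_l(t_j)=W_l(t_j)K_{jl}$. For each matrix $X$ required to be nonderogatory, add variables $G,G'$ and a companion matrix $C$, subject to $GG'=I$ and $XG=GC$. These equations have degree at most three. They define an algebraic set $Y\subseteq\mathbb R^\mu$ with $\mu\le c_0R^2$, where $c_0$ depends only on $T,d,L,x$.

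A matrix commuting with a nonderogatory matrix is a polynomial in it. Hence $S=\pi(Y)$, where the map $\pi$ is given by (1) and has degree at most $2L+1$. By Milnor's bound, $Y\cap\pi^{-1}(\Lambda)$ has at most $(4L+1)^\mu$ components for every affine subspace $\Lambda$.

*Step 2: a net.* Let $g$ be a positive integer and $\varepsilon=2/g$. In each coordinate, choose $g$ thresholds that cut $[-1,1]$ into intervals of length at most $\varepsilon$. By (2), the projection of $S$ to any $p+1$ coordinates is null. For generic thresholds, no point of $S$ therefore has more than $p$ coordinates at thresholds.

The thresholds partition $\mathbb R^n$ into faces, each a product of single thresholds and open intervals, possibly unbounded. Call a face *minimal* if it meets $S$ and its relative boundary does not. The closure of any face meeting $S$ contains a minimal face, namely one of least dimension among those in this closure that meet $S$.

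If $\Phi$ is minimal, then $Y\cap\pi^{-1}(\Phi)$ is nonempty, open and closed in $Y\cap\pi^{-1}(\operatorname{aff}\Phi)$. Distinct faces are disjoint, and there are at most $2^ng^p$ possible affine hulls. So there are at most $2^ng^p(4L+1)^\mu$ minimal faces.

Choose a point in each minimal face and clip its coordinates to $[-1,1]$. After the same clipping, every point of $S$ is within $\varepsilon$ of one of these points in every coordinate.

*Step 3: volume.* Clipping does not increase the distance to a point $E\in[-1,1]^n$. Thus $\operatorname{dist}(E,S)<\varepsilon\sqrt n$ places $E$ within $2\varepsilon\sqrt n$ of a chosen point. A ball of this radius has volume at most $(2\varepsilon\sqrt{2\pi e})^n$. Dividing by the volume $2^n$ of the cube gives

$$
\Pr\big[\operatorname{dist}(E,S)<\varepsilon\sqrt n\big]
\le(4L+1)^\mu\,17^n\,g^{p-n}
\le\big((4L+1)^{c_0}\,17^T\,g^{-\delta}\big)^{R^2}.
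$$

Choose $g$, independently of $R$, so that the base is at most $e^{-1}$. All realized tuples lie in $\overline S$, and $\sum_j\|E_j\|_F^2\le n$, so the claim follows. □

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The values of a linear Terra lie in an affine space of dimension at most $d$. It therefore cannot realize $d+2$ affinely independent targets. For $d+1$ targets, write $E_1=UI_rV$ with $U,V$ invertible. Take $t_1=0$, $t_{i+1}=e_i$ and $W_i=U^{-1}(E_{i+1}-E_1)V^{-1}$, and pad to rank $qR$. This is the direct extension of [14, Theorem 1].

For the exponential core, lift the point given by Lemma 3. Its values at $t_1,\dots,t_T$ are zero and its differential is onto. A neighborhood of zero is thus realized, and scaling gives all targets. The Cosine-Sine construction is Theorem 2(b) with $L=1$.

The two remaining upper bounds follow from Theorem 3(a,b) with $L=1$, $k=qR$ and $R$ large. □

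*Proof of Corollary 1.* Let $x_0>0$ solve $\Gamma(x_0)=T$. For large $R$, Theorem 3(a,b) excludes every $k\le(x_0-1)R$. Theorem 2 gives $k^*\le(\lceil x_0\rceil+2)R$, where in the Cosine-Sine case we use $\Gamma(x+1)\ge\Gamma(x)+2L$.

If $\gamma=0$, the core is exponential, $d=L=1$ and $x_0=T/2$. Otherwise $L/\gamma\le2$, and $x_0=\sqrt{T/\gamma+L^2/\gamma^2}-L/\gamma$ is within $2$ of $\sqrt{T/\gamma}$. □

## B Limitations

The capacities are worst-case quantities, and structured domains may need much less rank. The constructions give no bound on the weights, no training guarantee and no control of intermediate domains. The deep constructions require wide linear networks, although the lower bounds hold at every width.

The restrictions to spectral cores and to large $R$ in Theorem 3(c) are both necessary. By Kronecker's theorem, a Cosine-Sine adapter of rank $R$ approximates any number of targets arbitrarily well: take $U=cI$ with $c$ large, take $V=I$, and choose one frequency per entry. One rotation block per entry does the same for an exponential adapter of rank $2R^2$.
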